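# Controlling for Time-Varying Confounders in Nonlinear Panel Models: Polylogarithmic Thresholds under Analytic Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average causal effects in panel data when treatment depends on the current value of an unmeasured Markov confounder. The outcome functions, the dynamics and the pre-treatment densities of the confounder are unknown but analytic. Shocks are sub-Gaussian and conditionally independent, and short windows of outcomes are informative about the confounder. The propensity score needs no smoothness, but satisfies overlap and vanishes outside a bounded set. Let $\Delta$ be the scale of the confounder's innovation variance. We construct a $\sqrt N$-consistent estimator with uniformly valid confidence intervals from order $\log N$ pre-treatment and $\log^2N$ post-treatment periods, provided $\Delta$ is at most a small multiple of $\log^{-4}N$. For a fixed propensity score, its variance can be brought arbitrarily close to the efficiency bound for an observed confounder. None of the three orders can be improved with the other two held fixed. Without post-treatment outcomes, $\sqrt N$-consistency requires $\Delta=O(N^{-1/2})$, however long the pre-treatment history is.

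## 1 Introduction

Repeated observations on the same units let a researcher adjust for confounders that are never recorded. Most methods that do so, from difference-in-differences (DID) to nonparametric factor models, take those confounders to be constant over time. Yet the health, productivity or credit quality that drives selection is usually evolving.

Imbens, Kallus and Mao (2021), henceforth IKM, showed that an evolving confounder can be handled by a *bridge function*. This is a transformation of pre-treatment outcomes whose conditional mean given the current confounder equals that of the missing counterfactual. They learn it from the post-treatment outcomes of control units. Their argument needs linear outcomes, linear dynamics and linear regressions of past confounders on the current one, and their Appendix D leaves inference beyond linearity open. They also note that, with an evolving confounder, their moment equations cannot be built from pre-treatment outcomes alone. This does not say whether some other method could do without post-treatment data.

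We address both questions in a model with a confounder of any fixed dimension, unknown nonlinear outcome functions and dynamics, and non-Gaussian shocks. We assume analytic smoothness, conditionally independent sub-Gaussian errors, a nonlinear rank condition, and overlap with a bounded treated population. We do not assume completeness, a source condition or the existence of a bridge function.

Let $T_0$ and $T_1$ be the numbers of pre- and post-treatment periods. Our main result is that $\sqrt N$ inference is possible, uniformly over the model, when
$$T_0\ge C\log N,\qquad T_1\ge C\log^2N,\qquad \Delta\le (C\log^2N)^{-2}.\tag{1}$$
We complement it with four lower bounds. No estimator is uniformly $\sqrt N$-consistent if $T_0\le\log N$, if $T_0+T_1=o(\log^2N)$, if $\Delta\log^4N\to\infty$, or if $T_1=0$ and $\sqrt N\Delta\to\infty$. Post-treatment outcomes thus raise the tolerable innovation variance from at most a negative power of $N$ to a negative power of $\log N$.

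The next section gives the model and reviews earlier work. Section 3 constructs approximate bridge functions, Section 4 uses them for inference, and Section 5 states the lower bounds. Section 6 discusses limitations and Section 7 concludes. Proofs are in the appendix.

## 2 Problem Setup

We observe $N$ i.i.d. units in periods $t=-T_0,\dots,T_1$. Units with $A=1$ are treated from period $0$ on, and units with $A=0$ are never treated. The observed outcome $Y_t$ equals the control potential outcome $Y_t(0)$ if $t<0$ or $A=0$. Treated potential outcomes are unrestricted. The average effect on the treated at time $0$ is $E[Y_0\mid A=1]-\gamma^*$, so our target is
$$\gamma^*=E[Y_0(0)\mid A=1].$$

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Let $Y_{\rm pre}=(Y_t)_{t<0}$, $Q(R)=[-R,R]^d$ and
$$Q(R,\sigma)=\{u\in\mathbb C^d:|\mathrm{Re}\,u|_\infty\le R,\ |\mathrm{Im}\,u|_\infty\le\sigma\}.$$
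A polynomial is *multilinear* if it has degree at most one in each variable. The integers $L\ge d\ge1$ and the constant $B\ge2$ are fixed. The quantities $T_0$, $T_1$ and $\Delta\in[0,1]$ may depend on $N$.

**Assumption 1 (Time-Varying Confounders).** For unobserved $U_t\in\mathbb R^d$,
$$Y_t(0)=f_t(U_t)+\epsilon_t,\qquad U_{t+1}=U_t+\Delta\,a_t(U_t)+\sqrt\Delta\,s_t(U_t,\eta_t).$$
The initial state and the innovations $\eta_t$ are mutually independent, and $E\,s_t(u,\eta_t)=0$. Given all of them:

- $A$ and the $\epsilon_t$ are mutually independent;
- $A=1$ with probability $\pi(U_0)$;
- the law of $\epsilon_t$ depends only on $(t,U_t)$, with mean zero and $\psi_2$ norm at most $B$;
- $\epsilon_0$ has variance at least $1/B$.

**Assumption 2 (Analyticity).** The functions $f_t$, $a_t$, $s_t(\cdot,\eta)$ and, for $t<0$, the density $p_t$ of $U_t$ extend holomorphically to the strip $\{|\mathrm{Im}\,u|_\infty<1/B\}$. There, $|\nabla f_t|,|\nabla a_t|,|p_t|\le B$ and $|s_t(\cdot,\eta)|\le\bar s_t(\eta)$, where $\|\bar s_t(\eta_t)\|_{\psi_2}\le B$. Moreover $|f_t(0)|,|a_t(0)|\le B$, and $p_t(u)\ge e^{-B(1+|u|^2)}$ on $\mathbb R^d$.

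**Assumption 3 (Informative Outcomes).** For every window $I$ of $L$ consecutive periods not containing $0$, and all $u,u'\in\mathbb R^d$,
$$\sum_{t\in I}\{f_t(u)-f_t(u')\}^2\ge|u-u'|^2/B.$$

**Assumption 4 (Overlap).** The function $\pi$ is measurable, at most $1-1/B$, and zero outside $Q(B)$. Also $P(A=1)\ge1/B$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4. All functions and shock distributions are unknown and may differ across periods. For linear $f_t$, Assumption 3 is a uniform full-rank condition on the loadings in each window.

With $B$ large enough, the density condition holds for a stationary Gaussian autoregression. It also holds for a random walk with arbitrary sub-Gaussian innovations, started from a Gaussian at most $1/\Delta$ periods earlier. The case $\Delta=0$ is a nonparametric factor model with time-invariant confounders.

We call $\gamma^*$ *$\sqrt N$-estimable* if some estimators satisfy
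$$\lim_{x\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P}P(\sqrt N|\hat\gamma-\gamma^*|>x)=0.$$

### 2.1 Special Example: A Gaussian Autoregression

Let $Y_t(0)=U_t+b_t+\epsilon_t$ with standard normal errors, where $U_t$ is a stationary standard normal autoregression with coefficient $1-\Delta>0$. Then $E[U_{-1}\mid U_0]=(1-\Delta)U_0$. DID between periods $-1$ and $0$ is therefore biased by $\Delta$ times the gap in mean $U_0$ between the groups. Estimating $U_0$ does not remove the difficulty. Its variance given all outcomes outside period $0$ is at least of order $\sqrt\Delta$, whatever the length of the panel (Appendix A.5).

In contrast, $Y_{-1}/(1-\Delta)$ plus a constant is an exact bridge function. It is a noisy estimate of $U_0$, but it is conditionally unbiased. We seek this property when nothing is linear.

### 2.2 Existing Approaches and Their Limitations

**Matching on histories.** Feng (2020), Deaner, Hsiang and Zeleneev (2025), Athey and Imbens (2025) and Zhang (2026) use long histories to find units with similar latent types. They need much less smoothness than we do, and several allow serially dependent errors. Their latent confounders are time-invariant, however. The $\sqrt N$ results in this line rest on recovering latent similarity at a polynomial rate, which takes polynomially many periods.

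**Completeness and negative controls.** Hu and Shum (2012), Arellano, Blundell and Bonhomme (2017), Deaner (2018) and Ishimaru (2026) allow evolving latent states, and obtain identification in short panels under completeness conditions. Ishimaru's design is the closest to ours. Completeness alone gives no rate of convergence. Building on Miao, Geng and Tchetgen Tchetgen (2018), the papers of Kallus et al. (2021), Bennett et al. (2022) and Cui et al. (2024) develop estimation and inference with bridge functions. They assume that suitable bridge functions exist and impose further high-level conditions. We use the doubly robust score from this literature and derive what it needs from the panel model.

**Small bias with a known likelihood.** Davezies, D'Haultfœuille and Laage (2021) and Beyhum et al. (2026) obtain errors that are exponentially small in the number of periods. They have time-invariant effects and a parametric outcome law given those effects. Here the outcome law is unknown and the effects move.

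## 3 Approximate Identification via Bridge Functions

A bridge function solves $E[h(Y_{\rm pre})\mid U_0]=f_0(U_0)$. Since $Y_{\rm pre}\perp A\mid U_0$, it gives $\gamma^*=E[h(Y_{\rm pre})\mid A=1]$. Our first theorem solves this equation to accuracy $1/N$ with logarithmically many periods and bounded moments.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $R\ge1$. There is $C=C(d,L,B,R)$ such that the following holds for large $N$ if $T_0\ge C\log N$ and $\Delta\le\log^{-4}N$. There are an event $\mathcal E$, determined by the pre-treatment innovations and of probability at least $1-N^{-3}$, and a multilinear polynomial $h$ in the last $\lceil C\log N\rceil$ pre-treatment outcomes, such that for $u\in Q(R)$,*
$$\big|E[Y_0(0)-h\mid U_0=u,\mathcal E]\big|\le C/N,\qquad E[h^4\mid U_0=u,\mathcal E]\le C.$$

The starting point is classical: products of independent measurements estimate powers of a latent mean without bias (see, e.g., Tian, Kong and Valiant, 2017). Two things prevent its direct use. Each period measures a different unknown function, and it does so at a different value of the confounder.

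We deal with both by repeated division. Let $\chi_1,\dots,\chi_d$ be Chebyshev polynomials of a large fixed degree in the coordinates of $u$. Up to a small error, an analytic function can be written as
$$g=\text{(polynomial of fixed degree)}+\textstyle\sum_i\chi_i\,g_i,$$
with quotients $g_i$ much smaller than $g$. One block of outcomes of fixed length can imitate these finitely many polynomials to fixed accuracy. We absorb the imitation error, and the movement of the confounder across the block, by adjusting the coefficients and quotients. The quotients are then passed to the preceding block. Each block reduces the remaining bias by a constant factor.

## 4 Minimal Bridge Function Estimation

The function in Theorem 1 depends on unknown quantities and is not unique. Following IKM, we use post-treatment moments and select a solution of minimal norm. Split the sample into two training folds of size $n_0=\lfloor N/\log N\rfloor$ and an evaluation fold. The tuning constants below are specified in the appendix.

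**Step 1: post-treatment cells (first fold).** Let $Z=(Y_1,\dots,Y_m)/\sqrt m$, where $m=L\lfloor C\log^2N/L\rfloor$. Fix radii $r_0<\dots<r_8$ and an integer $D$. Let the rows of $V$ be the top $D$ eigenvectors of the sample mean of $(1-A)1\{|Z|\le r_7\}ZZ^\top$. Partition the values of $VZ$ into cubes of side $m^{-1/2}$. Let $\mathcal C_j$ be the set of indicators of these cells intersected with $\{|Z|\le r_j\}$.

**Step 2: pre-treatment dictionaries (first fold).** Take a finite set $\Phi$ of multilinear polynomials in $M$ variables. Form the blocks $I_l=\{-lM,\dots,-(l-1)M-1\}$ for $l\le k=\lceil\log N\rceil$. Keep $\varphi\in\Phi$ for block $l$ if the fraction of units with $A=0$, $|Z|\le r_{j+1}$ and $|\varphi(Y_{I_l})|>3$ is at most a threshold $\varrho$. The dictionary consists of all products
$$16^{-l}\varphi_1(Y_{I_1})\cdots\varphi_l(Y_{I_l}),\qquad 1\le l\le k,\tag{2}$$
of kept polynomials. We build $\mathcal H$ with $j=6$ and $\mathcal H'$ with $j=2$, each with its own $(\Phi,M,\varrho)$.

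**Step 3: minimal solutions (second fold).** Estimate the means of $(1-A)z$, $(1-A)zY_0$, $(1-A)zh$ and $Ah$ needed below, for cell indicators $z$ and dictionary elements $h$. Use sample means of observations clipped to $[-\sqrt{n_0},\sqrt{n_0}]$, and let $\hat E$ extend these estimates linearly in the coefficients. Put $\lambda=N^{-0.4}$ and $h_\theta=\sum_{h\in\mathcal H}\theta_hh$. Define $\hat h=h_{\hat\theta}$ and $\hat q$ by
$$\hat\theta\in\arg\min\Big\{\|\theta\|_1:\ \max_{z\in\mathcal C_5}\big|\hat E[(1-A)z(Y_0-h_\theta)]\big|\le\lambda\Big\},\tag{3}$$
$$\hat q\in\underset{q\in\mathrm{span}\,\mathcal C_1}{\arg\min}\Big\{\hat E[(1-A)q^2]:\ \sup|q|\le N^{0.05},\ \max_{h\in\mathcal H'}\big|\hat E[\{A-(1-A)q\}h]\big|\le\lambda\Big\}.\tag{4}$$
Use zero if a program is infeasible. Program (3) has the form of the Dantzig selector (Candès and Tao, 2007), and (4) that of stable balancing weights (Zubizarreta, 2015).

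**Step 4: evaluation.** With $E_N$ the mean over the last fold, set
$$\hat\gamma=\frac{E_N[A\hat h+(1-A)\hat q(Y_0-\hat h)]}{E_N[A]},\qquad \hat\sigma^2=\frac{E_N[\{A(\hat h-\hat\gamma)+(1-A)\hat q(Y_0-\hat h)\}^2]}{E_N[A]^2}.$$

The dictionary $\mathcal H'$ is chosen rich enough to bridge the *error* of $\hat h$ with small coefficients. This makes the bias a product of two small terms, without any lower bound on the singular values of the moment matrix.

Let $\omega=\pi/(1-\pi)$. If $U_0$ were observed, the nonparametric efficiency bound (Hahn, 1998) would be
$$\sigma^2_{\rm eff}=\frac{E[A\{f_0(U_0)-\gamma^*\}^2+(1-A)\omega(U_0)^2\epsilon_0^2]}{P(A=1)^2}.$$

**Theorem 2.** *Let Assumptions 1–4 hold and fix $\delta>0$. There are a constant $C$ and tuning constants, depending only on $(d,L,B,\delta)$, such that under (1) the following hold along every sequence of laws in $\mathcal P$.*

1. *$\sqrt N(\hat\gamma-\gamma^*)/\hat\sigma$ converges in distribution to $N(0,1)$, and $P(\hat\sigma\le C)\to1$. Hence $\gamma^*$ is $\sqrt N$-estimable and Wald intervals are asymptotically valid uniformly over $\mathcal P$.*
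2. *If $\pi$ does not change with $N$, then $P(|\hat\sigma^2-\sigma^2_{\rm eff}|\le\delta)\to1$.*

The theorem also bounds the identified set in a panel of fixed length.

**Corollary 1.** *If two laws in $\mathcal P$ give the same distribution of observed data, their values of $\gamma^*$ differ by at most $C\exp(-c\min\{T_0,T_1^{1/2},\Delta^{-1/4}\})$, where $C,c>0$ depend only on $(d,L,B)$.*

## 5 Lower Bounds

**Theorem 3.** *Let $B$ exceed a constant depending only on $d$. Then $\gamma^*$ is not $\sqrt N$-estimable over $\mathcal P$ if any one of the following holds along a subsequence:*

- *(a) $T_0\le\log N$;*
- *(b) $T_0+T_1=o(\log^2N)$;*
- *(c) $\Delta\log^4N\to\infty$;*
- *(d) $T_1=0$ and $\sqrt N\Delta\to\infty$.*

In each case the quantities not mentioned are unrestricted. All four bounds hold with known linear $f_t$ and Gaussian errors for $t\ne0$. Bound (d) holds even if the whole path $(U_t)_{t<0}$ is observed.

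The exponents have an informal explanation. An analytic function can have components of size $N^{-1/2}$ at frequencies of order $\log N$, and a rough propensity score can load on them. Control units must therefore be located to within $1/\log N$. Using $m$ periods gives noise of order $m^{-1/2}$ and drift of order $(m\Delta)^{1/2}$. Both are small enough when $m\asymp\log^2N$ and $\Delta\lesssim\log^{-4}N$.

**Corollary 2.** *Let $B$ be as in Theorem 3, and let $C$ be a sufficiently large constant. Over $\mathcal P$:*

1. *If $T_0=T_1=T$ and $\Delta=1/T$, then $\gamma^*$ is $\sqrt N$-estimable when $T\ge C\log^4N$, and is not when $T=o(\log^4N)$.*
2. *If $T_0=T$, $T_1=0$ and $\Delta=1/T$, it is not $\sqrt N$-estimable when $T=o(\sqrt N)$.*
3. *If $T_0=T_1=T$ and $\Delta=0$, it is $\sqrt N$-estimable when $T\ge C\log^2N$, and is not when $T=o(\log^2N)$.*

The scaling $\Delta=1/T$ lets the confounder move over the panel by as much as it varies across units.

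## 6 Discussions

**Scope.** As in IKM, selection acts through the confounder at time $0$ only. Our model does not contain theirs, since they allow covariates and some serial dependence, and do not bound the treated population. Our proofs use analyticity and the bounded treated support, and we make no claim without them. In particular, Assumption 4 excludes logistic selection on an unbounded confounder, and Assumption 3 excludes bounded outcomes.

**Computation.** Programs (3) and (4) are linear and convex quadratic programs of size polynomial in $N$. The tuning constants come partly from a compactness argument and may be very large. The estimator establishes what is attainable, and is not offered as a practical procedure.

**Intermediate designs.** When $T_0\asymp\log N$, Theorem 3(b) shows that order $\log^2N$ post-treatment periods are needed. When $T_0$ is longer and $\sqrt N\Delta\to\infty$, we prove that some are needed but do not determine how many.

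## 7 Conclusions

In the analytic model of Assumptions 1–4, a panel of polylogarithmic length supports $\sqrt N$ inference although the confounder moves and both its dynamics and its effects are unknown. The largest tolerable innovation variance is of order $\log^{-4}N$. Reaching it requires the post-treatment outcomes of control units, so the role IKM gave them is a feature of the problem and not only of their estimator.

## A Proofs

### A.1 Notations and Supporting Lemmas

We argue along an arbitrary sequence of laws, with $N$ large. Constants $C,c>0$ depend only on $(d,L,B)$ and the cube in use. The symbols $o(\cdot)$ and $O(\cdot)$ may also depend on tuning constants, and $\tilde O(\cdot)$ hides powers of $\log N$.

In A.1–A.4 we have $\Delta\le\log^{-4}N$, and $J=O(\log N)$ is the number of pre-treatment periods used. Let
$$\mathcal E=\{\bar s_t(\eta_t)\le2B\sqrt{\log N}\text{ for }-J\le t<0\}.$$
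Then $P(\mathcal E^c)\le2JN^{-4}\le N^{-3}$. **We condition on $\mathcal E$ throughout A.1–A.4.** This changes the law of the sample by $O(N^{-2})$ in total variation, and changes $\gamma^*$ and $\sigma^2_{\rm eff}$ by $O(N^{-3})$. It preserves the independence structure. We never use that the pre-treatment innovations are centered.

Two consequences of Assumption 1 are used repeatedly. First, $Y_{\rm pre}$, $A$, $\epsilon_0$ and $(Y_t(0))_{t>0}$ are mutually independent given $U_0$. Second, the mean of a multilinear $h(Y_{\rm pre})$ given the latent path is $h((f_t(U_t))_t)$.

**Lemma 1 (Looking backward).** *Fix $R\ge1$. There is $\sigma>0$ with the following property. For $-J\le t\le s\le0$ there are holomorphic $\Psi_{t,s}$ and $\Lambda_s$ on $Q(R+1,\sigma)$, depending on the innovations, such that for $u\in Q(R)$ and locally bounded measurable $H$,*
$$E[H(U_{-J},\dots,U_s)\mid U_s=u]=E[\Lambda_s(u)H(\Psi_{-J,s}(u),\dots,\Psi_{s,s}(u))].$$
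*Surely and uniformly on $Q(R+1,\sigma)$, we have $|\Psi_{t,s}(u)-u|\le C(s-t)\log^{-3/2}N$ and $\Lambda_s=1+o(1)$. The density $p_0$ of $U_0$ lies in $[c,C]$ on $Q(R)$.*

*Proof.* Put $\tau=\log^{-3/2}N$, so that $\sqrt{\Delta\log N}\le\tau$. By Cauchy's estimate, the map $u\mapsto u+\Delta a_t(u)+\sqrt\Delta s_t(u,\eta_t)$ has derivative within $C\tau$ of the identity on $\{|\mathrm{Im}\,u|_\infty\le1/(2B)\}$. It is therefore a diffeomorphism of $\mathbb R^d$. It moves points of $Q(R+2,1/(2B))$ by at most $C\tau$, so the contraction principle gives a holomorphic inverse on a box smaller by $C\tau$.

Since $J\tau=o(1)$, we can compose these inverses to obtain the maps $\Psi_{t,s}$ sending $U_s$ to $U_t$, with the stated bound. The density of $U_s$ given $\eta_{-J},\dots,\eta_{s-1}$ is
$$\ell_s(u)=p_{-J}(\Psi_{-J,s}(u))\det D\Psi_{-J,s}(u).$$
By Cauchy's estimate, $\ell_s=p_{-J}+o(1)$ on $Q(R+1,1/(4B))$. Assumption 2 gives $|p_{-J}|\ge c$ on $Q(R+1,\sigma)$ for small $\sigma$. Bayes' rule gives the result with $\Lambda_s=\ell_s/E\ell_s$. ∎

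In particular, if $U_0\in Q(R/2)$, the last $J$ states are within $o(1)$ of $U_0$ and lie in $Q(R)$.

**Chebyshev norms.** Let $\chi_\alpha$, $\alpha\in\mathbb N_0^d$, be the tensor Chebyshev polynomials of $Q(R)$. For $g=\sum g_\alpha\chi_\alpha$, put $\|g\|_\rho=\sum|g_\alpha|e^{\rho|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. We use three standard facts.

- **(F1)** The norm is submultiplicative and dominates the supremum on $Q(R)$. Dropping the terms of degree above $n$ changes $g$ by at most $e^{-\rho n}\|g\|_\rho$ on $Q(R)$.
- **(F2)** Given $\sigma>0$, for all small enough $\rho$ we have $\|g\|_\rho\le C_\sigma\sup_{Q(R+1,\sigma)}|g|$ for holomorphic $g$. This is the coefficient bound on Bernstein ellipses (Trefethen, 2013, Theorem 8.1), applied in each variable.
- **(F3)** If $g$ is a polynomial of degree at most $n$, then $\|\partial_ig\|_\rho\le C_\rho n\|g\|_\rho$ and $\|g\|_\rho\le C(n+1)^{2d}e^{\rho n}\|g\|_{L^2(Q(R))}$.

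The first bound in (F3) follows from the expansion of the derivative of a Chebyshev polynomial. The second follows from $|g_\alpha|\le2^d\sup|g|$ and the Legendre bound $\sup|g|\le C(n+1)^d\|g\|_{L^2}$.

For a block $I$ of consecutive pre-treatment periods, write $\bar\varphi_I(u)=\varphi((f_t(u))_{t\in I})$.

**Lemma 2 (One block).** *Fix $R\ge1$. There is $\rho_R>0$ with the following property. For any finite list of real polynomials on $\mathbb R^d$ there is $\Gamma$ such that, for every integer $b\ge1$, there are $M$ and a finite set $\Phi$ of multilinear polynomials in $M$ variables satisfying, for every block $I$ of length $M$:*

1. *for each listed $g$, some $\varphi\in\Phi$ has $\|\bar\varphi_I-g\|_{\rho_R}\le1/8$;*
2. *for each $\varphi\in\Phi$, the function $\bar\varphi_I$ is $\Gamma$-Lipschitz on $Q(R)$; and given any latent path in $Q(R)$, the variable $\varphi(Y_I)$ is within $\Gamma/\sqrt b$ of its mean in $L^4$.*

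*None of these objects depends on the law or on $N$.*

*Proof.* Let $\mathcal F$ be the set of $L$-tuples $F$ of functions that satisfy the conditions on $f_t$ in Assumption 2 and the inequality in Assumption 3. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence on the strip.

*Step I. There is $\sigma>0$ such that, for each $F\in\mathcal F$, the identity is a uniform limit on $Q(R+1,\sigma)$ of real polynomials in $F$.*

Each $F$ is a smooth closed embedding of $\mathbb R^d$, so its inverse extends smoothly to $\mathbb R^L$. Approximate the extension in $C^1$ by a polynomial map $W$. Then $G=W\circ F$ satisfies $|G-\mathrm{id}|_\infty<1/4$ and $\|DG-I\|_\infty<1/4$ on $Q(R+3)$. This condition is open in $F$, so finitely many $W$ serve all of $\mathcal F$. Hence, for one $\sigma>0$, both quantities are at most $1/2$ on $Q(R+3,4\sigma)$.

As $G$ is real on real points, $|\mathrm{Im}(u-G(u))|_\infty\le|\mathrm{Im}\,u|_\infty/2$ on that box. For $y\in Q(R+2,2\sigma)$, the map $u\mapsto y+u-G(u)$ is thus a contraction of $Q(R+3,4\sigma)$ into itself. So $G$ has a holomorphic inverse on the interior of $Q(R+2,2\sigma)$. By Runge's theorem for products of rectangles, this inverse is a uniform limit of polynomials on $Q(R+\frac32,\frac32\sigma)$, which contains $G(Q(R+1,\sigma))$. Conjugation symmetry lets us take real coefficients.

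Shrink $\sigma$ so that Lemma 1 also applies, and take $\rho_R$ from (F2).

*Step II.* Fix a listed $g$. For each $F\in\mathcal F$, Step I gives a polynomial $W_F$, of degree $n_F$ say, with $\|W_F\circ F-g\|_{\rho_R}<1/16$. In each monomial of $W_F$, take the $i$th factor from a separate copy $x^{(i)}\in\mathbb R^L$ of the argument. This gives a multilinear $\tilde W_F$ with $\tilde W_F(x,\dots,x)=W_F(x)$. By continuity, $F$ has a neighborhood such that
$$\|\tilde W_F(F_1,\dots,F_{n_F})-g\|_{\rho_R}\le1/8$$
whenever all the $F_i$ lie in it.

Cover $\mathcal F$ by finitely many such neighborhoods, and cut the block into disjoint windows of length $L$. If $M$ is large, the pigeonhole principle puts at least $b\max n_F$ windows in one neighborhood. The average of its $\tilde W_F$ over $b$ disjoint groups of these windows satisfies statement 1.

Let $\Phi$ contain all such averages, over all listed $g$, all members of the covers and all choices of disjoint groups. Only finitely many $\tilde W_F$ occur, and they do not depend on $b$. This gives the Lipschitz bound. Given the path, the $b$ terms of an average are independent with bounded fourth moments, which gives the $L^4$ bound. ∎

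### A.2 Proof of Theorem 1

Call $\varphi$ *tame* for a block $I$ if $|\bar\varphi_I|\le2$ on $Q(R)$.

**Lemma 3 (Repeated division).** *Let $0<\rho\le\rho_R$, and choose an integer $n$ with $e^{-\rho n}\le1/128$. Put $\mathcal N=\{0,\dots,2n-1\}^d$. Take $\Phi$ from Lemma 2 for the list $(\chi_\alpha)_{\alpha\in\mathcal N}$ and any fixed $b$, and let $J\ge kM$. For every real $g$ with $\|g\|_\rho<\infty$ there is a linear combination $h$ of products (2) with tame factors, whose coefficients have $\ell^1$ norm at most $64\|g\|_\rho$, such that*
$$\sup_{u\in Q(R/2)}|E[h\mid U_0=u]-g(u)|\le C\|g\|_\rho/N.$$

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_\rho$. Let $\mathcal V$ be the polynomials of degree at most $n'=\lceil\rho^{-1}\log N\rceil$, and let $\Pi$ truncate a Chebyshev series to $\mathcal V$. By (F1) we may assume $g\in\mathcal V$.

*Step I: Division.* For $\alpha\notin\mathcal N$, let $i$ be the first index with $\alpha_i\ge2n$. Then $\chi_\alpha=2\chi_{ne_i}\chi_{\alpha-ne_i}-\chi_{\alpha-2ne_i}$. This defines linear maps $D_0,\dots,D_d$ on $\mathcal V$ with
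$$g=\sum_{\alpha\in\mathcal N}g_\alpha\chi_\alpha+\sum_{i=1}^d\chi_{ne_i}D_ig+D_0g,\qquad\sum_{i=1}^d\|D_ig\|\le\frac{\|g\|}{64},\qquad\|D_0g\|\le\frac{\|g\|}{128^2}.\tag{5}$$

*Step II: One block imitates multiplication.* Fix $l\le k$. For $\alpha\in\mathcal N$, choose $\varphi_\alpha\in\Phi$ with $\|\bar\varphi_{\alpha,I_l}-\chi_\alpha\|\le1/8$. It is tame. Define
$$(\mathcal T_\alpha g)(u)=E[\varphi_\alpha(Y_{I_l})\,g(U_{-lM})\mid U_{-(l-1)M}=u].$$
With $s=-(l-1)M$, Lemma 1 gives
$$\mathcal T_\alpha g=E\big[\Lambda_s\cdot\varphi_\alpha((f_t\circ\Psi_{t,s})_{t\in I_l})\cdot(g\circ\Psi_{-lM,s})\big].$$
By (F2), the first two factors are within $o(1)$ in norm of $1$ and $\bar\varphi_{\alpha,I_l}$. Each coordinate of $\Psi_{-lM,s}-\mathrm{id}$ has norm $O(\log^{-3/2}N)$. Taylor's formula, (F1) and (F3) then give, for $g\in\mathcal V$,
$$\|g\circ\Psi_{-lM,s}-g\|\le\big\{e^{O(n'\log^{-3/2}N)}-1\big\}\|g\|=o(1)\|g\|.$$
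Therefore $\|\mathcal T_\alpha g-\chi_\alpha g\|\le\|g\|/4$ on $\mathcal V$, uniformly in $l$.

*Step III: Absorbing the error.* Let $\mathcal Sg=\sum_{\alpha\in\mathcal N}g_\alpha\mathcal T_\alpha1+\sum_{i=1}^d\mathcal T_{ne_i}D_ig$. By (5) and Step II, $\|\mathcal Sg-g\|\le\|g\|/2$. So $\Pi\mathcal S$ is invertible on $\mathcal V$. Put $G=(\Pi\mathcal S)^{-1}g$ and $g_i=D_iG$. Then $\|G\|\le2\|g\|$ and $\|\mathcal SG\|\le3\|g\|$. By (F1), on $Q(R)$,
$$\Big|g-\sum_{\alpha\in\mathcal N}G_\alpha\mathcal T_\alpha1-\sum_i\mathcal T_{ne_i}g_i\Big|\le\frac{3\|g\|}N,\qquad\sum_{\alpha\in\mathcal N}|G_\alpha|\le2\|g\|,\qquad\sum_i\|g_i\|\le\frac{\|g\|}{32}.\tag{6}$$

*Step IV: Iteration.* Apply (6) to $g$ in block 1, to each $g_i$ in block 2, and so on through block $k$. By the Markov property, composing the operators of blocks $1,\dots,l$ and applying them to the constant $1$ gives $E[\varphi_1(Y_{I_1})\cdots\varphi_l(Y_{I_l})\mid U_0]$. Let $h$ collect these products with their coefficients.

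The coefficients at level $l$ have total size at most $2\cdot32^{1-l}\|g\|$. After the normalization in (2), they sum to at most $\sum_l64\cdot2^{-l}\|g\|\le64\|g\|$.

If $U_0\in Q(R/2)$, the path stays in $Q(R)$, and each factor has mean at most $3$ in absolute value given the path. The errors in (6) and the remainder after block $k$ therefore total at most
$$\Big\{\frac3N\sum_{l\ge0}(3/32)^l+(3/32)^k\Big\}\|g\|\le C\|g\|/N.\qquad∎$$

To prove Theorem 1, apply Lemma 3 on the cube $Q(2R)$ with $g=f_0$, $\rho=\rho_{2R}$ and $b\ge\Gamma^2$. By (F2), $\|f_0\|_\rho\le C$. Given the path, the factors of a product (2) are independent with $L^4$ norm at most $4$. Hence each normalized product has $L^4$ norm at most $1$, and $h$ has $L^4$ norm at most $64\|f_0\|_\rho$. ∎

### A.3 Supporting Lemmas for Section 4

Under (1), $m\le T_1$ and $\Delta\le m^{-2}$. Define $Z$ for every unit from its control potential outcomes, and put $F(u)=(f_1(u),\dots,f_m(u))/\sqrt m$. With $c_0=(BL)^{-1/2}$,
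$$c_0|u-u'|\le|F(u)-F(u')|\le B|u-u'|,\qquad|F(0)|\le B.$$

Condition on $U_0=u$. The martingale $\sqrt\Delta\sum_{0\le t'<t}s_{t'}(U_{t'},\eta_{t'})$ has conditionally sub-Gaussian increments. Its maximal norm $X$ over $t\le m$ therefore satisfies $\|X\|_{\psi_2}\le C\sqrt{m\Delta}\le C/\sqrt m$. Gronwall's inequality gives
$$\max_{0\le t\le m}|U_t-u|\le C\{X+(1+|u|)/m\}.$$
Together with the independence of the $\epsilon_t$, this yields
$$\|v^\top(Z-F(u))\|_{\psi_2}\le C(1+|u|)/\sqrt m\quad\text{for unit vectors }v.\tag{7}$$
It also yields $|Z-F(u)|\le C+c_0|u|/2$, except with probability $Ce^{-cm}$.

On that exceptional event, replace $Z$ by $F(U_0)$. This preserves (7) and conditional independence, and with probability tending to one it alters no observation. Now $c_0|U_0|/2-C\le|Z|\le C(1+|U_0|)$ surely. Take $r_j=BC_r^j$ with $C_r\ge2$ a large constant, and write $Q_j=Q(r_j)$. Then
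$$U_0\in Q(2r_j)\ \Rightarrow\ |Z|\le r_{j+1},\qquad\quad|Z|\le r_j\ \Rightarrow\ U_0\in Q(r_{j+1}/2).\tag{8}$$
Treated units have $U_0\in Q_0$.

**Lemma 4 (Dictionaries).** *Let $j\in\{2,6\}$, $R=r_{j+2}$, $0<\rho\le\rho_R$ and $\iota>0$. There are $\Phi$, $\varrho$ and a constant $\kappa$ such that, with probability tending to one, the dictionary of Step 2 has $N^{O(1)}$ elements and the following properties.*

1. *It contains all products (2) with tame factors, and Lemma 3 applies.*
2. *Each element $h$ satisfies $E[h^4\mid U_0=u]\le1$ and $\mathrm{Var}(h\mid U_0=u)\le\iota^2$ on $Q_j$.*
3. *For each element $h$, the function $E[h\mid U_0=\cdot\,]$ is within $1/N$ on $Q_j$ of a polynomial of degree at most $\kappa\log N$.*

*Proof.* Take the list in Lemma 3 and its constant $\Gamma$. Let $4\varrho>0$ be a lower bound, over all laws and $u\in Q_j$, for $P(A=0,U_0\in Q_j,|U_0-u|\le1/\Gamma)$. Shrink $\iota$ so that $\iota^4\le\varrho/2$, and choose $b$ with $\Gamma/\sqrt b\le\iota/2$. By Lemmas 1 and 2, given any path with $U_0\in Q(R/2)$,
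$$\|\varphi(Y_I)-\bar\varphi_I(U_0)\|_{L^4}\le\iota.\tag{9}$$

By (8), (9) and Markov's inequality, the screening event of Step 2 has probability at most $\varrho/2$ for a tame $\varphi$. If instead $|\bar\varphi_I(u)|>5$ for some $u\in Q_j$, then $|\bar\varphi_I|>4$ within distance $1/\Gamma$ of $u$. The screening event then has probability at least $2\varrho$. By Hoeffding's inequality and a union bound over $k|\Phi|$ events, with probability tending to one all tame polynomials are kept, and all kept ones satisfy $|\bar\varphi_I|\le5$ on $Q_j$. This proves statement 1.

Given a path with $U_0\in Q_j$, the factors of (2) are independent with $L^4$ norm at most $6$. So the normalized product has $L^4$ norm at most $1$. By (9) and telescoping, it is within $16^{-l}l\,6^{l-1}\iota\le\iota$ of a function of $U_0$ in $L^4$. This proves statement 2.

By Lemma 1, $E[h\mid U_0=\cdot\,]$ extends holomorphically to $Q(R+1,\sigma)$ with modulus at most $e^{O(k)}=N^{O(1)}$. Facts (F1) and (F2) give statement 3. ∎

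**Lemma 5 (Locating control units).** *If $D$ is a large enough constant, then with probability tending to one there is a function $\hat U\in Q_6$ of the cell of $VZ$ such that, given $U_0=u\in Q_6$, the error $|\hat U-u|$ has $\psi_2$ norm at most $C/\sqrt m$.*

*Proof.* The sample matrix in Step 1 has trace at most $r_7^2$, and differs from its mean by $o_p(1)$ in Frobenius norm. By (7) and (8), uniformly over unit vectors $v$ with $Vv=0$,
$$\int_{Q_6}(v^\top F)^2\le C/D+o_p(1).$$
The functions $v^\top F$ are uniformly bounded in $C^2(Q_6)$. By the Arzelà–Ascoli theorem, their gradients are at most $c_0/2$ on $Q_6$ once $D$ is large. Hence $|VF(u)-VF(u')|\ge c_0|u-u'|/2$ on $Q_6$.

Let $\hat U$ minimize over $Q_6$ the distance from $VF(\cdot)$ to the center of the cell. Then $|\hat U-u|\le(4/c_0)\{\sqrt{D/m}+|V(Z-F(u))|\}$, and (7) applies. ∎

The function $\hat U$ is used only in the proofs.

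**Lemma 6 (Exact balance of polynomials).** *Work on the event of Lemma 5. Let $j\in\{0,4\}$, let $n$ be large, and let $m\ge C_1n^2$ for a large constant $C_1$. For every $\zeta\in L^2(Q_j)$ there is $q\in\mathrm{span}\,\mathcal C_{j+1}$ such that*
$$E[(1-A)q(Z)g(U_0)]=\int_{Q_j}\zeta g\quad\text{for all polynomials $g$ of degree at most }n,$$
*with $E[(1-A)q^2]\le C\|\zeta\|_{L^2}^2$ and $\sup|q|\le Cn^{d/2}\|\zeta\|_{L^2}$.*

*Proof.* Put $K=5n$. Let $w$ be the convolution of $1_{Q_j}$ with the $N(0,I/K)$ density, and let $\|g\|_w^2=\int wg^2$. Then $w\le1$, $w\ge c$ on $Q_j$, and $|\nabla\log w|\le CK$ on $Q_6$.

Let $g$ have degree at most $n$. Under any $N(x,I/K)$ law, the Hermite expansion gives $\|\partial_ig\|_2\le\sqrt{nK}\|g\|_2$. Gaussian hypercontractivity gives $\|g\|_4\le3^{n/2}\|g\|_2$ (Janson, 1997, Theorem 5.10). Apply Cauchy–Schwarz to the Gaussian tail and integrate over $x\in Q_j$ to obtain
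$$\|\partial^\beta g\|_w\le K^{|\beta|}\|g\|_w,\qquad\int_{Q(2r_j)^c}wg^2\le\sqrt{2d}\,3^ne^{-K/4}\|g\|_w^2\le\tfrac12\|g\|_w^2.\tag{10}$$

Define $H\ge0$ by $H^2=\sum_\beta(\partial^\beta g)^2K^{-2|\beta|}/\beta!$. Then $|g|\le H$ and $\int wH^2\le e^d\|g\|_w^2$. Taylor's formula and Cauchy–Schwarz give $|g(u+y)-g(u)|\le H(u)(e^{K^2|y|^2}-1)^{1/2}$. Combining this with the bound on $\nabla\log w$, for $u,u+y\in Q_6$,
$$|(wg)(u+y)-(wg)(u)|\le Cw(u)H(u)\,K|y|\,e^{CK^2|y|^2}.\tag{11}$$

Let $q_g=1\{|Z|\le r_{j+1}\}(wg)(\hat U)$, which lies in $\mathrm{span}\,\mathcal C_{j+1}$. Apply (11) with $y=\hat U-U_0$. By Lemma 5, when $K^2/m$ is small,
$$E\big[\{q_g-1\{|Z|\le r_{j+1}\}(wg)(U_0)\}^2\mid U_0\big]\le C\frac{K^2}m(wH)(U_0)^2\,1\{U_0\in Q_6\}.$$
Thus $E[(1-A)q_g^2]\le C\|g\|_w^2$. By (8), (10) and overlap, for large $C_1$,
$$E[(1-A)q_g\,g(U_0)]\ge(c-CK/\sqrt m)\|g\|_w^2\ge\tfrac c2\|g\|_w^2.$$

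The bilinear form $(g,g')\mapsto E[(1-A)q_g\,g'(U_0)]$ is therefore coercive on a finite-dimensional space. Since $|\int_{Q_j}\zeta g'|\le C\|\zeta\|_{L^2}\|g'\|_w$, the required identity holds for $q=q_g$ with some $\|g\|_w\le C\|\zeta\|_{L^2}$.

Finally, (11) gives $|wg|(x)\le C(wH)(u)$ for $x,u\in Q_6$ with $|x-u|\le1/K$. Squaring and averaging over such $u$ yields $\sup q_g^2\le CK^d\|g\|_w^2$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Choose the tuning constants in the following order.

1. Build $\mathcal H$ by Lemma 4 with $j=6$, $\rho=\rho_{r_8}$ and a small $\iota$ depending on $\delta$. Enlarge its constant $\kappa$ so that $f_0$ is also within $1/N$ on $Q_6$ of a polynomial of degree at most $\kappa\log N$.
2. Build $\mathcal H'$ by Lemma 4 with $j=2$, $\iota=1$ and $\rho'=\min\{\rho_{r_4},0.05/\kappa\}$. Call its constant $\kappa'$. Below, $\|\cdot\|_{\rho'}$ refers to the cube $Q_4$.
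3. Take $C$ in (1) so large that both dictionaries fit into the pre-treatment period and Lemma 6 applies with $n=\lceil\max(\kappa,\kappa')\log N\rceil$.

Condition on a first fold for which Lemmas 4 and 5 hold. There are $\tilde O(1)$ cells. The $N^{O(1)}$ variables whose means enter (3) and (4) have second moments at most $C$, by (8) and Lemma 4. Clipping biases each mean by at most $C/\sqrt{n_0}$. By Bernstein's inequality, with probability tending to one all the estimates are within $\tilde O(N^{-1/2})$ of their targets. Condition on such a second fold.

*Step I: The bridge function.* Lemma 3 with $g=f_0$ gives a feasible point of (3). Hence $\|\hat\theta\|_1\le C$, with $C$ independent of $\iota$. Let
$$\xi(u)=f_0(u)-E[\hat h\mid U_0=u].$$
By Lemma 4, $\xi$ is within $C/N$ on $Q_6$ of a polynomial $\tilde\xi$ of degree at most $\kappa\log N$. Conditional independence and (3) give $|E[(1-A)z\,\tilde\xi(U_0)]|\le2\lambda$ for all $z\in\mathcal C_5$. Apply Lemma 6 with $j=4$ and $\zeta=\tilde\xi$:
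$$\|\tilde\xi\|_{L^2(Q_4)}^2=E[(1-A)q\,\tilde\xi(U_0)]\le\tilde O(\lambda)\|\tilde\xi\|_{L^2(Q_4)}.$$
By (F3) and the choice of $\rho'$,
$$\|\tilde\xi\|_{\rho'}=\tilde O(N^{0.05}\lambda)=\tilde O(N^{-0.35}).\tag{12}$$
In particular $\sup_{Q_4}|\xi|\to0$.

*Step II: The weights.* Apply Lemma 6 with $j=0$ and $\zeta=\pi p_0$. The resulting $q$ balances polynomials of degree at most $n$ exactly. By statement 3 of Lemma 4, it balances each element of $\mathcal H'$ to within $C/N$, so it is feasible in (4). The objective of (4) is estimated to within $\tilde O(N^{-0.4})$ on the feasible set. Hence $E[(1-A)\hat q^2]\le C$.

Define $\mathcal L(g)=E[\{A-(1-A)\hat q\}g(U_0)]$. The population imbalance of $\hat q$ on each element of $\mathcal H'$ is at most $\lambda+\tilde O(N^{-0.45})\le2\lambda$. Lemma 3 therefore gives
$$|\mathcal L(g)|\le C\lambda\|g\|_{\rho'}.\tag{13}$$

*Step III: Normality.* Let $\psi=A(\hat h-\gamma^*)+(1-A)\hat q(Y_0-\hat h)$, so that $\hat\gamma-\gamma^*=E_N[\psi]/E_N[A]$. Conditional independence, (12) and (13) give
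$$|E\psi|=|\mathcal L(\xi)|\le|\mathcal L(\tilde\xi)|+C/N=\tilde O(N^{-0.75})=o(N^{-1/2}).$$
By Lemma 4, $E\psi^2\le C$ and $E\psi^4\le CN^{0.2}$. Since $\epsilon_0$ is independent of the other terms given $U_0$,
$$E\psi^2\ge B^{-1}E[(1-A)\hat q^2]\ge B^{-1}\{P(A=1)-\mathcal L(1)\}^2\ge c.$$
The evaluation fold has $N(1-o(1))$ units, so Lyapunov's theorem applies to $E_N[\psi]$. Chebyshev's inequality and the consistency of $\hat\gamma$ give $\hat\sigma^2=E\psi^2/P(A=1)^2+o_p(1)$. This proves statement 1.

*Step IV: Efficiency.* Let $\pi$ be fixed and $\delta'>0$. Choose a Lipschitz $\omega^\circ$, supported in the interior of $Q_0$, with $\|\omega^\circ-\omega\|_{L^2}\le\delta'$. Put $q^\circ=1\{|Z|\le r_1\}\omega^\circ(\hat U)$. By Lemma 5,
$$E[(1-A)\{q^\circ-\omega(U_0)\}^2]\le C\delta'^2+o(1).$$
The function $\zeta=(1-\pi)p_0\{\omega-E[q^\circ\mid U_0=\cdot\,]\}$ has $L^2$ norm at most $C\delta'+o(1)$. It vanishes outside $Q_2$, and outside $Q_0$ it is smaller than any power of $1/N$. Adding to $q^\circ$ the weights of Lemma 6 for $\zeta1_{Q_0}$ thus gives a feasible point of (4). As $\delta'$ is arbitrary,
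$$E[(1-A)\hat q^2]\le E[(1-A)\omega^2]+o(1).$$

By (13), $\mathcal L(g)\to0$ for every fixed polynomial $g$. Polynomials are dense in $L^2(Q_2)$, where $\mathcal L$ is uniformly bounded, so $\mathcal L(\omega)\to0$. Using $E[A\omega]=E[(1-A)\omega^2]$,
$$E[(1-A)(\hat q-\omega)^2]=E[(1-A)(\hat q^2-\omega^2)]+2\mathcal L(\omega)\le o(1).$$
Step I and Lemma 4 give $E[\{\hat h-f_0(U_0)\}^2\mid U_0]\le C\iota^2+o(1)$ on $Q_2$. Hence $\psi$ is within $C\iota+o(1)$ in $L^2$ of $A\{f_0(U_0)-\gamma^*\}+(1-A)\omega(U_0)\epsilon_0$. Taking $\iota$ small proves statement 2. ∎

*Proof of Corollary 1.* Theorem 2 holds along every sequence. So there are constants $N_*$ and $x$ such that $P(|\hat\gamma-\gamma^*|\le x/\sqrt N)>1/2$ for every law in $\mathcal P$ whenever $N\ge N_*$ and (1) holds. Two laws with the same observed distribution then have targets within $2x/\sqrt N$ of each other. Take the largest $N$ satisfying (1). If there is no such $N\ge N_*$, the bound follows from $|\gamma^*|\le C$. ∎

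### A.5 Proofs of Theorem 3 and Corollary 2

If two laws of the sample have Kullback–Leibler divergence at most $C$, every test between them errs with probability at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). It therefore suffices to find, for each large $x$ and all large $N$ in the subsequence, two laws in $\mathcal P$ such that:

- their targets differ by at least $cx/\sqrt N$;
- their per-unit divergence is at most $C/N$.

Here $c$ and $C$ must not depend on $x$. We may reveal extra variables, and we may bound the divergence by the $\chi^2$ divergence.

For $t\ne0$, let $f_t$ cycle through the coordinates of $u$. Let the errors be standard normal unless stated otherwise, and let the treated potential outcomes be zero. Write $p$ for the standard normal density and $Q=Q(1)$. All laws below belong to $\mathcal P$ when $B$ is large enough and $N$ is large.

**(a)** Take $U_t\equiv U$, $\nu=\log N$ and $\vartheta=N^{-3/8}$. Put
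$$f_0(u)=\nu^{-1}e^{-\nu/B}\sin\nu u_1,\qquad\xi(u)=\vartheta e^{-\nu|u|^2/2}\sin\nu u_1.$$
Under the first law, the treated and control subdensities of $U$ are $p1_Q/2$ and $p-p1_Q/2$. The second law adds $\xi1_Q$ and $\xi1_{Q^c}$ to them. Both additions integrate to zero, and $|\xi|\le C\vartheta p$. On the strip, $|\nabla f_0|\le1$ and $|\xi|\le\vartheta N^{1/B+d/(2B^2)}\to0$.

Reveal $U$ for control units. For treated units, reveal $U$ plus independent $N(0,I/\nu)$ noise, whose density we call $\phi$. Since $T_0\le\nu$, their outcomes can be simulated from this. The $\chi^2$ divergence is at most
$$\int_{Q^c}\frac{\xi^2}p+\int\frac{\{(\xi1_Q)*\phi\}^2}{(p1_Q/2)*\phi}.$$
The first integral is at most $C\vartheta^2e^{-\nu/4}$.

For the second, a Gaussian integral gives $|\xi*\phi|\le\vartheta e^{-\nu/4}$, and $|\xi|\le\vartheta e^{-\nu/2}$ off $Q$. On $Q$ the denominator is at least $c$, so the integrand is at most $C\vartheta^2e^{-\nu/2}$ there. At $y\notin Q$ the integrand is at most $C\vartheta(|\xi|*\phi)(y)\le C\vartheta^2e^{-\nu|y|^2/4}$. The total is at most $C\vartheta^2e^{-\nu/4}=C/N$.

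The targets differ by at least $\int_Qf_0\xi\ge cN^{-3/8-1/B}\nu^{-1-d/2}$. For $B\ge16$ this is of larger order than $N^{-1/2}$.

**(b) and (c).** For (b), take $U_t\equiv U\sim p$. For (c), take the stationary Gaussian autoregression $U_{t+1}=(1-\Delta)U_t+\sqrt{2\Delta-\Delta^2}\,\eta_t$. Let $\mathcal G=(Y_t(0))_{t\ne0}$. Given $\mathcal G$, the coordinates of $U_0$ are independent Gaussians. Let $v\le1$ be the variance of the first.

In case (b), $v\ge1/(1+T_0+T_1)$. In case (c), the posterior precision matrix $\Omega$ of the first coordinate's path satisfies
$$y^\top\Omega y\le y_{-T_0}^2+\sum_ty_t^2+\Delta^{-1}\sum_t\{y_{t+1}-(1-\Delta)y_t\}^2.$$
With $y_t=(1-\sqrt\Delta|t|)_+$, the right side is at most $C\Delta^{-1/2}$. Hence $v\ge y_0^2/(y^\top\Omega y)\ge c\sqrt\Delta$. In both cases, $\nu=\frac14\log N$ satisfies $\nu^2v\to\infty$.

Let $g_0$ be the convolution of $1_Q$ with a Gaussian density, narrow enough that $\|g_0-1_Q\|_{L^2(p)}\le1/x$. Put
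$$\pi(u)=1_Q(u)\big(\tfrac12-\tfrac14\cos\nu u_1\big),\qquad g(u)=g_0(u)(1-4\cos\nu u_1),\qquad\vartheta=x/\sqrt N.$$
Compare $f_0=0$ with $f_0=\vartheta g$. For fixed $x$, the gradient of $\vartheta g$ on the strip is $O(\vartheta\nu e^\nu)=o(1)$. By the Riemann–Lebesgue lemma, $E[(\pi g)(U_0)]\to\int_Qg_0p\ge c$. So the targets differ by at least $cx/\sqrt N$.

The law of $(A,\mathcal G)$ is the same under both hypotheses. Given $\mathcal G$ and $A=0$, the $\chi^2$ divergence of $Y_0$ equals $E\exp\{\vartheta^2g(U)g(U')\}-1$, where $U,U'$ are independent posterior draws of $U_0$. Since $|g|\le5$ and $1-\pi\ge1/4$, the per-unit divergence is at most
$$4\vartheta^2\,\big\|E[(1-\pi)g\mid\mathcal G]\big\|_{L^2}^2+C\vartheta^4.\tag{14}$$
Now $(1-\pi)g$ is within $5/x$ in $L^2(p)$ of
$$1_Q(1-\pi)(1-4\cos\nu u_1)=-\tfrac121_Q\big(\tfrac72\cos\nu u_1+\cos2\nu u_1\big).$$
For smooth compactly supported $H$, integration by parts gives $|E[H(U_0)\cos\nu U_{0,1}\mid\mathcal G]|\le C_H/(\nu\sqrt v)\to0$, and likewise at frequency $2\nu$. Approximating $1_Q$ by such $H$ in $L^2(p)$ shows that the norm in (14) is at most $5/x+o(1)$. So (14) is at most $C/N$ for large $N$.

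**(d)** Put $\tau^2=x/\sqrt N$, which is at most $\Delta$ for large $N$. Let $U_t=X\sim p$ for all $t<0$, and reveal $X$. Fix a smooth nonzero $\pi$ with values in $[0,1/2]$ and support in $(0,1)^d$.

Under the first law, $U_0=X+\tau\eta e_1$ with $\eta$ a random sign, $f_0(u)=u_1$, and the propensity score is $\pi$. Define
$$\pi_1(u)=E\,\pi(u+\tau\eta e_1),\qquad\mu(u)=E[Y_0\mid X=u,A=0].$$
With $G=\partial_1\log(1-\pi)$, Taylor's formula gives $\mu(u)=u_1+\tau^2G(u)+O(\tau^4)$ uniformly in $u$.

Let $G_x$ be a Gaussian smoothing of $G$ with $\sup|G_x-G|\le1/x$. Under the second law, $U_0=X$, the propensity score is $\pi_1$, and $f_0(u)=u_1+\tau^2G_x(u)$. Given $X=u$, the error $\epsilon_0$ has the distribution that $Y_0-\mu(u)$ has under the first law given $X=u$ and $A=0$. This is a centered Gaussian mixture, as Assumption 1 allows.

The law of $(X,A)$ is the same under both hypotheses. Given $X$ and $A=0$, the two laws of $Y_0$ are translates of one mixture of unit-variance Gaussians. The shift is at most $\tau^2/x+O(\tau^4)\le2/\sqrt N$. By convexity, the Kullback–Leibler divergence is at most $2/N$.

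Under either law, $P(A=1)\gamma^*=Ef_0(U_0)-E[(1-A)Y_0]$. The difference in this quantity between the two laws is within $3/\sqrt N$ of
$$\tau^2EG(X)=\frac x{\sqrt N}\int u_1\log\{1-\pi(u)\}\,p(u)\,du.$$
The integral is a negative constant. So the targets differ by at least $cx/\sqrt N$ for large $x$. ∎

Corollary 2 follows by substituting each design into (1) and Theorem 3. ∎
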